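\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fD}{\mathfrak{D}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}

\title{Subexponential Convergence of the Convex-Concave Procedure\\ for Risk-Averse Shortest Paths with Uniformly Noisy Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convex-concave procedure for stochastic shortest path problems with nested coherent risk. The procedure is a form of strategy iteration, whose general horizon-free iteration bounds are exponential in the number $n$ of states. We show that noise makes it subexponential. When a fixed policy is evaluated and the likelihood ratios within each risk envelope are bounded by a constant, the error halves every $\exp(O(\sqrt n\log^{3/2}n))$ iterations, for all costs and horizons. The exponent $1/2$ is optimal, and without a bound on the ratios $2^{\Omega(n)}$ iterations can be necessary. For planning we prove the bound $\exp(O(n^{2/3}\log^{4/3}n))$. This requires boundedly many actions, envelopes that are polytopes with boundedly many vertices or uniformly curved, and that all distributions available at a state have a common support with probabilities bounded below. The evaluation result also shows that Howard's policy iteration takes $\exp(n^{1/2+o(1)})$ steps in the worst case on MDPs with polynomially many actions whose likelihood ratios are bounded by a constant.
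\end{abstract}

\section{Introduction}

A stochastic shortest path (SSP) problem asks for a policy that drives a Markov decision process (MDP) to a goal state at least total cost~\cite{bt}. It is a standard model for navigation with unreliable motion. If the objective is the expected cost, one linear program solves the problem, however long the trip may take.

When rare and costly outcomes matter, the expectation is often replaced by a nested composition of coherent risk measures~\cite{artzner,rusz,cr}, such as conditional value-at-risk (CVaR) or entropic value-at-risk (EVaR)~\cite{evar}. Ahmadi, Dixit, Burdick and Ames~\cite{source} wrote the resulting Bellman equation as a difference convex program (DCP) and proposed to solve it by the convex-concave procedure (CCP)~\cite{lb}. The same approach has been applied to constrained and Bayesian risk-averse MDPs~\cite{constrained,bayes}. In~\cite{source} it is presented as a local method, with no bound on the number of iterations.

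On this program, CCP is the Hoffman--Karp strategy iteration~\cite{hk} for an adversary who picks transition probabilities from the risk envelopes. For a fixed policy it is a nonsmooth Newton method~\cite{rusz,gargiani}, and it coincides with Howard's policy iteration~\cite{howard} for the adversary. The number of steps of these methods is polynomial when the horizon, \textit{i.e.,} the largest expected time to termination, is polynomial~\cite{ye,hmz,scherrer,asadi}. For unrestricted horizons, the general upper bounds are of order $2^n/n$ already with two choices per state~\cite{ms,tvk}, and Friedmann~\cite{friedmann} and Fearnley~\cite{fearnley} gave exponential lower bounds. A subexponential bound is known for deterministic MDPs with rewards of fixed bit size~\cite{mk}. We know of no such bound for noisy dynamics, where the horizon can be exponential, as in a corridor with drift away from the goal.

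In this paper, we prove subexponential bounds that depend on neither the costs nor the horizon. For evaluating a policy with likelihood ratios bounded by a constant, the worst-case number of iterations needed to halve the error is $\exp(n^{1/2+o(1)})$. For planning with uniformly noisy actions and regular envelopes (Assumption~\ref{a3}), it is at most $\exp(n^{2/3+o(1)})$. The upper bounds rest on two facts. First, the occupation vectors of all the chains available to the adversary fall into few classes of comparable vectors. Second, the linearization errors between two distant iterates must occur at every intermediate scale. The lower bound comes from a binary counter with three switches per bit.

These results concern CCP itself, and do not improve the best running time for the underlying problem. Other methods solve stochastic games and sup-norm contractions in quasipolynomial time~\cite{openai,sf}, and polynomial-time approximation of stochastic games has been announced~\cite{concurrent}.

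Section II fixes definitions. Section III states the problem and recalls why CCP converges globally. Section IV proves the upper bounds, Section V proves the lower bounds, and Section VI concludes. The Appendix checks the assumptions for CVaR and EVaR.

\medskip
\textbf{Notation:} Inequalities between vectors or matrices are entrywise. We write $(t)_+=\max\{t,0\}$, and $q\cdot v$ for the mean of a function $v$ under a distribution $q$. The product $\langle x,v\rangle=\sum_{s\in\cS}x(s)v(s)$ runs over non-goal states. Value functions vanish at the goal.

\section{Preliminaries}

\begin{defn}[MDP]
An MDP consists of a set $\cS$ of $n\ge2$ non-goal states, an absorbing cost-free goal $s^g$, a finite action set $Act$, transition probabilities $T(\cdot\mid s,\alpha)$ on $\cS\cup\{s^g\}$, and costs $c(s,\alpha)\ge0$.
\end{defn}

\begin{defn}[Markov Coherent Risk]
Each pair $(s,\alpha)$ has a \emph{risk envelope} $\cQ_{s,\alpha}$, which is a nonempty compact convex set of distributions on $\cS\cup\{s^g\}$. The one-step risk of a function $v$ of the next state is
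\[
\sigma_{s,\alpha}(v)=\max_{q\in\cQ_{s,\alpha}}q\cdot v .
\]
The Bellman operator is $(\fD J)(s)=\min_\alpha\big(c(s,\alpha)+\sigma_{s,\alpha}(J)\big)$.
\end{defn}

\begin{defn}[Kernels and Occupation]
A \emph{kernel} $P$ assigns to each $s\in\cS$ a row $P(s,\cdot)\in\bigcup_\alpha\cQ_{s,\alpha}$, and $(Pv)(s)=P(s,\cdot)\cdot v$. It is \emph{transient} if it reaches $s^g$ almost surely from every state. For such $P$ and $\Omega\subseteq\cS$, let $G_P^\Omega=(I-P|_{\Omega\times\Omega})^{-1}$. Its entry $(t,s)$ is the expected number of visits to $s$ from $t$ before leaving $\Omega$. The \emph{occupation vector} is $x_P(s)=\sum_{t\in\cS}G_P^{\cS}(t,s)$. Two kernels are \emph{$R$-comparable} if $P\le RP'$ and $P'\le RP$, including the entries at the goal.
\end{defn}

For every $v$ that vanishes at the goal,
\begin{equation}\label{eq:occ}
\langle x_P,\,v-Pv\rangle=\sum_{s\in\cS}v(s).
\end{equation}
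We also use the following classical estimate (see~\cite[Ch.~6]{fw}).

\begin{lemma}\label{l:forest}
If $P$ and $P'$ are transient and $R$-comparable, then $G_{P'}^\Omega\le R^{2|\Omega|}G_P^\Omega$ for every $\Omega\subseteq\cS$.
\end{lemma}
\begin{proof}
By the all minors matrix tree theorem~\cite{chaiken}, the determinant and the adjugate entries of $I-P|_{\Omega\times\Omega}$ are polynomials with nonnegative coefficients in the entries $P(s,t)$, where $s\in\Omega$ and $t\in(\cS\cup\{s^g\})\setminus\{s\}$. Their degrees are at most $|\Omega|$. Apply Cramer's rule.
\end{proof}

\section{Problem Formulation}

\begin{assum}[Transience]\label{a1}
Every kernel is transient.
\end{assum}

In~\cite{source}, only the nominal dynamics is required to reach the goal. That condition does not keep nested CVaR finite~\cite{su}. The two conditions agree when all members of $\cQ_{s,\alpha}$ have the same support as $T(\cdot\mid s,\alpha)$.

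Under Assumption~\ref{a1}, the optimal nested risk $J^*$ solves $J=\fD J$~\cite{cr}. The DCP of~\cite{source} is
\begin{equation}\label{eq:dcp}
\max_J\ \sum_{s\in\cS}J(s)\quad\text{subject to}\quad J(s)\le c(s,\alpha)+\sigma_{s,\alpha}(J)\quad\forall s,\alpha .
\end{equation}
CCP starts from a feasible $J^0$, for example $J^0=0$. At iteration $k\ge1$ it chooses, for each $(s,\alpha)$, an extreme point $q^k_{s,\alpha}$ of $\cQ_{s,\alpha}$ that maximizes $q\cdot J^{k-1}$. Ties are broken arbitrarily. Then $J^k$ is the solution of the linear program
\begin{equation}\label{eq:lp}
\max_J\ \sum_{s\in\cS}J(s)\quad\text{subject to}\quad J(s)\le c(s,\alpha)+q^k_{s,\alpha}\cdot J\quad\forall s,\alpha .
\end{equation}
We thus linearize $\sigma_{s,\alpha}$ itself. The auxiliary variable in the formulas for CVaR and EVaR is minimized separately for each pair $(s,\alpha)$, and is not shared as in the appendix of~\cite{source}. \emph{Evaluation} means the case $|Act|=1$, which computes the risk of a fixed stationary policy. The \emph{error} and the \emph{gain} are
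\[
E_k=\sum_{s\in\cS}\big(J^*(s)-J^k(s)\big),\qquad \gamma_k=E_{k-1}-E_k .
\]

\begin{problem}
Find a number $\tau$, independent of the costs and of the horizon, such that $E_{k+\tau}\le E_k/2$ for all $k$.
\end{problem}

We consider two noise conditions.

\begin{assum}[Bounded Likelihood Ratio]\label{a2}
There is $R\ge1$ such that $q\le Rq'$ for all $(s,\alpha)$ and all $q,q'\in\cQ_{s,\alpha}$.
\end{assum}

\begin{assum}[Uniformly Noisy Actions]\label{a3}
There is an integer $b\ge2$ such that $|Act|\le b$ and the following hold.
\begin{itemize}
\item[(a)] Each $s$ has a set $N(s)$ of successors such that every $q\in\bigcup_\alpha\cQ_{s,\alpha}$ is supported on $N(s)$ and is at least $1/b$ there.
\item[(b)] Each $\cQ_{s,\alpha}$ is either a polytope with at most $b$ vertices, or is curved in the sense that
\begin{equation}\label{eq:curved}
\sigma_{s,\alpha}(v)-q\cdot v\ \ge\ b^{-1}\osc(v)\,\|q-q_v\|_\infty^2
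\end{equation}
for all $v$, all $q\in\cQ_{s,\alpha}$ and all maximizers $q_v$ for $v$. Here $\osc(v)=\max_{N(s)}v-\min_{N(s)}v$.
\end{itemize}
\end{assum}

Assumption~\ref{a2} holds on every MDP for a mixture of CVaR and the mean that gives the mean positive weight. Assumption~\ref{a3} describes a robot that can slip to each neighboring cell whatever it is commanded to do. It implies Assumption~\ref{a2} with $R=b$, and it makes any two kernels $b$-comparable.

Program~\eqref{eq:lp} is the linear program of a risk-neutral SSP in which all policies terminate. Hence $J^k$ is its entrywise largest feasible point, and there is a policy $\mu_k$ with $J^k=c_{\mu_k}+P_kJ^k$, where $c_{\mu_k}(s)=c(s,\mu_k(s))$ and $P_k(s,\cdot)=q^k_{s,\mu_k(s)}$~\cite{bt}. Every $J^k$ is feasible for~\eqref{eq:dcp}. Set $x_k=x_{P_k}$ and
\[
w^k(s)=c(s,\mu_k(s))+\sigma_{s,\mu_k(s)}(J^{k-1})-J^{k-1}(s)\ \ge\ 0 .
\]
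Since the linearization is exact at $J^{k-1}$,
\begin{equation}\label{eq:step}
J^k-J^{k-1}=P_k(J^k-J^{k-1})+w^k,\qquad \gamma_k=\langle x_k,w^k\rangle .
\end{equation}
The next statement follows the standard analysis of strategy iteration~\cite{hk,scherrer,gargiani}.

\begin{proposition}\label{p:global}
Let Assumption~\ref{a1} hold. Then $J^k$ increases to $J^*$, the unique solution of $J=\fD J$. If Assumption~\ref{a2} also holds, then $\gamma_k\ge R^{-2n}E_{k-1}$.
\end{proposition}
\begin{proof}
By~\eqref{eq:step}, $J^k-J^{k-1}\ge w^k\ge\fD J^{k-1}-J^{k-1}\ge0$. The set of kernels is compact, so the matrices $G^\cS_P$ are bounded, and so are the iterates. Hence $J^k$ increases to a fixed point of $\fD$. For two fixed points $J,J'$, choose minimizing actions at $J'$ and maximizing distributions at $J$. This gives a kernel with $J-J'\le P(J-J')$, so $J\le J'$. Uniqueness follows by symmetry.

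Now let $P(s,\cdot)$ maximize $q\cdot J^*$ over $\cQ_{s,\mu_k(s)}$. Then $J^*\le c_{\mu_k}+PJ^*$ and $c_{\mu_k}+PJ^{k-1}\le J^{k-1}+w^k$. By~\eqref{eq:occ} and Lemma~\ref{l:forest}, $E_{k-1}\le\langle x_P,w^k\rangle\le R^{2n}\gamma_k$.
\end{proof}

Thus $\tau=\lceil R^{2n}\rceil$ always works under Assumption~\ref{a2}. This is polynomial when $\ln R=O(\log n/n)$, but exponential for every fixed $R>1$.

\section{Subexponential Convergence}

We now state the main result. Throughout this section $L=\ln(2nR)$, with $R=b$ under Assumption~\ref{a3}.

\begin{theorem}\label{t:upper}
Let Assumption~\ref{a1} hold, and run CCP from any feasible point.

\noindent\textbf{(i)} For evaluation under Assumption~\ref{a2}, $E_{k+\tau}\le E_k/2$ for all $k$, where
\[
\tau=\exp\big(O(\sqrt n\,L^{3/2})\big)
\]
with an absolute implied constant.

\noindent\textbf{(ii)} For planning under Assumption~\ref{a3}, the same holds with
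\[
\tau=\exp\big(O(n^{2/3}\log^{4/3}n)\big),
\]
where the implied constant depends only on $b$.

\noindent\textbf{(iii)} In either case, if the envelopes are polytopes with $V$ vertices in total, then $J^k=J^*$ after $O(VnL\tau)$ iterations.
\end{theorem}

The proof needs two lemmas.

\subsection{Occupation vectors fall into few classes}

The first lemma says that an occupation vector is roughly determined by its values at a few states. We choose these states to hit all long excursions, as Ullman and Yannakakis~\cite{uy} did for paths in graphs.

\begin{lemma}\label{l:cover}
Consider a family of transient kernels, any two of which are $R$-comparable. For each integer $1\le m\le n$, the family can be divided into at most $\exp(4nL^2/m)$ classes such that $x_P\le e^{2mL}x_{P'}$ whenever $P$ and $P'$ are in the same class.
\end{lemma}
\begin{proof}
Fix $P$ and write $x=x_P$. Since $x(s)=1+\sum_{t\in\cS}x(t)P(t,s)$, we can define a reversed chain that moves from $s$ to $t$ with probability $x(t)P(t,s)/x(s)$ and stops with probability $1/x(s)$. It stops almost surely. The factors $x$ telescope along its paths, which gives two formulas. For $s\in\Omega\subseteq\cS$, the reversed chain from $s$ stops without leaving $\Omega$ with probability
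\begin{equation}\label{eq:stop}
\frac1{x(s)}\sum_{t\in\Omega}G_P^\Omega(t,s),
\end{equation}
and it first leaves $\Omega$ by moving to $z\in\cS\setminus\Omega$ with probability
\begin{equation}\label{eq:exit}
\frac{x(z)}{x(s)}\sum_{t\in\Omega}P(z,t)\,G_P^\Omega(t,s).
\end{equation}

Run the reversed chain from $s$ until it stops or has visited $m$ distinct states. The visited set takes at most $n^m$ values, so some value $\Omega_s$ has probability at least $n^{-m}$. A list of $\lfloor(n/m)\ln n\rfloor+1\le 2nL/m$ independent uniform states misses a given set of size $m$ with probability less than $1/n$. Hence some list $Z$ of this length meets every $\Omega_s$ of size $m$.

Label $P$ by $Z$ and the integers $\lfloor\ln x(z)\rfloor$, $z\in Z$. By Lemma~\ref{l:forest}, for each $z$ this integer takes at most $2n\ln R+2\le2nR$ values over the family. So there are at most $(2n^2R)^{2nL/m}\le\exp(4nL^2/m)$ labels.

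Let $P'$ have the same label as $P$, write $x'=x_{P'}$, and fix $s$. Suppose first that $|\Omega_s|<m$. Then~\eqref{eq:stop} with $\Omega=\Omega_s$ is at least $n^{-m}$. The same expression for $P'$ is a probability, so it is at most $1$. Lemma~\ref{l:forest} gives $x(s)\le n^mR^{2m}x'(s)$.

Suppose next that $|\Omega_s|=m$, and take $z\in Z\cap\Omega_s$. Then $x(z)\le e\,x'(z)$, which suffices if $z=s$. Otherwise~\eqref{eq:exit} with $\Omega=\Omega_s\setminus\{z\}$ is at least $n^{-m}$ for $P$ and at most $1$ for $P'$. Hence $x(s)\le e\,n^mR^{2m}x'(s)$. In all cases $x(s)\le e^{2mL}x'(s)$.
\end{proof}

\subsection{Linearization errors occur at every scale}

Lemma~\ref{l:cover} is enough for evaluation. In planning, the policy $\mu_k$ changes from one iteration to the next, so comparing $x_k$ with $x_j$ no longer bounds the progress between iterations $k$ and $j$. The next lemma supplies the missing bound. In its application, $h$ is the difference of two iterates and $\delta$ is the error of the earlier linearization at the later iterate.

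\begin{lemma}\label{l:gap}
Let $P,P'$ be transient and $R$-comparable. Let $h,w,\delta\ge0$ vanish at the goal and satisfy, on $\cS$,
\[
h\le P'h+w,\qquad h\le Ph+w+\delta,\qquad \delta\le P'h-Ph .
\]
Let $\theta\ge\langle x_P,w\rangle$. If none of the numbers $x_P(s)\delta(s)$ lies in $\big(\theta,\,3R^2(n+1)\theta\big]$, then $\sum_s h(s)\le(n+1)\theta$.
\end{lemma}
\begin{proof}
Write $x=x_P$ and $\mathcal H=\{s:x(s)\delta(s)>\theta\}$. Then
\[
\Gamma:=\sum_{s\in\cS\setminus\mathcal H}x(s)\big(w(s)+\delta(s)\big)\le(n+1)\theta .
\]
If $\mathcal H$ is empty, the claim follows from~\eqref{eq:occ}. We show that it must be empty.

Otherwise, let $s^*$ maximize $h$ over $\mathcal H$. Put $f=(h-h(s^*))_+$ and $f^-=(h(s^*)-h)_+$ on $\cS\cup\{s^g\}$. The function $f$ vanishes on $\mathcal H$ and at the goal. On $\cS\setminus\mathcal H$, the second hypothesis gives $f\le Pf+w+\delta$. By~\eqref{eq:occ},
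\[
0\le\sum_sf(s)\le\Gamma-\sum_{s\in\mathcal H}x(s)(Pf)(s),
\]
so $x(s^*)(Pf)(s^*)\le\Gamma$. At the state $s^*$, the first hypothesis reads $P'f^-\le P'f+w$. Hence, at $s^*$, we have $Pf^-\le R^2Pf+Rw$ and
\[
\delta\le(P'-P)(f-f^-)\le P'f+Pf^-\le(R+R^2)Pf+Rw .
\]
Therefore $\theta<x(s^*)\delta(s^*)\le(R+R^2)\Gamma+R\theta\le3R^2(n+1)\theta$, which is excluded.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}

We may assume $L\le n$, since otherwise the bound of Proposition~\ref{p:global} implies (i) and (ii). Fix $k_0$ with $E_{k_0}>0$, and let
\[
\mathcal K=\{k>k_0: E_{k-1}>E_{k_0}/2\}.
\]
It suffices to show $|\mathcal K|\le\tau$. By Proposition~\ref{p:global}, $\mathcal K$ is finite and $R^{-2n}E_{k_0}/2\le\gamma_k\le E_{k_0}$ on $\mathcal K$. So the rounded gain $\hat\gamma_k=e^{\lfloor\ln\gamma_k\rfloor}$ takes $O(nL)$ values there. In both (i) and (ii) all kernels are $R$-comparable, so Lemma~\ref{l:cover} applies. We label the iterations in $\mathcal K$ and bound how often a label can occur.

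\medskip
\noindent\textbf{(i)} Label $k$ by $\hat\gamma_k$ and the class of $P_k$ in Lemma~\ref{l:cover}. Let $k$ and $j$ be the first and last iterations with a given label. There is only one action, so $J^j=c+P_jJ^j$ and $c+P_jJ^{k-1}\le J^{k-1}+w^k$. By~\eqref{eq:occ} and~\eqref{eq:step},
\[
E_{k-1}-E_j\le\langle x_j,w^k\rangle\le e^{2mL}\gamma_k .
\]
Each iteration with this label contributes at least $\gamma_k/e$ to the left side, so there are at most $e^{2mL+1}$ of them. Hence $\ln|\mathcal K|=O(nL^2/m+mL)$. Take $m=\lceil\sqrt{nL}\,\rceil$.

\medskip
\noindent\textbf{(ii)} Call two distributions \emph{near} if their sup-norm distance is at most $1/n$, and \emph{far} otherwise. The \emph{cell} of $q\in\cQ_{s,\alpha}$ is the vector $(\lfloor nq(t)\rfloor)_{t\in N(s)}$. There are at most $(n+1)^b$ cells at $s$, and distributions in one cell are near. Let $m,r$ be positive integers, to be chosen below, and set
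\[
C=e^{2b+2mL},\qquad W=6b^2n^2C^2 .
\]

For $j\in\mathcal K$ and $1\le i\le r$, call a pair $(s,\alpha)$ \emph{$i$-critical for $j$} if some extreme point $q$ of $\cQ_{s,\alpha}$ that is far from $q^j_{s,\alpha}$ satisfies
\begin{equation}\label{eq:window}
x_j(s)\big(\sigma_{s,\alpha}(J^{j-1})-q\cdot J^{j-1}\big)\in\big(\hat\gamma_jW^i,\ \hat\gamma_jW^{i+1}\big].
\end{equation}
A pair is $i$-critical for at most $b$ values of $i$. For a polytope this is immediate. For a curved envelope, the difference in~\eqref{eq:window} lies between $\osc(J^{j-1})/(bn^2)$ and $\osc(J^{j-1})$. As $W\ge bn^2$, at most two values of $i$ occur. Hence, for some $i$, at most $b^2n/r$ pairs are $i$-critical for $j$.

Label $j$ by $\hat\gamma_j$, the class of $P_j$, such an index $i$, the set of $i$-critical pairs, and the cells of $q^j_{s,\alpha}$ at those pairs. The number of labels is at most $r\exp(O(nL^2/m+nL/r))$.

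Let $k<j$ have the same label, with rounded gain $\hat\gamma$ and index $i$. Put $u=J^{k-1}$, $v=J^{j-1}$ and $h=v-u\ge0$. At each $s$, take $\alpha=\mu_k(s)$ and define
\[
P'(s,\cdot)=q^j_{s,\alpha},\qquad
P(s,\cdot)=\begin{cases}q^k_{s,\alpha}&\text{if $q^k_{s,\alpha}$ and $q^j_{s,\alpha}$ are far,}\\ q^j_{s,\alpha}&\text{otherwise,}\end{cases}
\qquad \delta=P'v-Pv\ge0 .
\]
We check the three inequalities of Lemma~\ref{l:gap}. Feasibility of $v$ gives $v\le c_{\mu_k}+P'v$, and we have $c_{\mu_k}+P'u\le u+w^k$. Hence $h\le P'h+w^k$. Likewise $v\le c_{\mu_k}+Pv+\delta$ and $c_{\mu_k}+Pu\le u+w^k$, so $h\le Ph+w^k+\delta$. Finally, $P'u\le Pu$ because $q^k_{s,\alpha}$ maximizes $q\cdot u$. So $\delta\le P'h-Ph$.

By Assumption~\ref{a3}(a), $P$ and $P_k$ are $(1+b/n)$-comparable. By Lemma~\ref{l:forest}, $x_P$ is within a factor $e^{2b}$ of $x_k$. By Lemma~\ref{l:cover}, it is then within a factor $C$ of $x_j$.

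Suppose $\delta(s)>0$. Then $q^k_{s,\alpha}$ and $q^j_{s,\alpha}$ are far, so they lie in different cells. The labels agree, so $(s,\alpha)$ is not $i$-critical for $j$. Thus $x_j(s)\delta(s)$ lies outside the interval in~\eqref{eq:window}. It follows that no number $x_P(s)\delta(s)$ lies in
\[
\big(\theta,\ \theta W/C^2\big],\qquad\text{where }\theta=C\hat\gamma W^i .
\]
Moreover $W/C^2\ge3b^2(n+1)$ and $\langle x_P,w^k\rangle\le e^{2b}\gamma_k\le\theta$. Lemma~\ref{l:gap} now gives
\[
E_{k-1}-E_{j-1}=\sum_sh(s)\le(n+1)\,CW^r\hat\gamma .
\]
Apply this to the first and last iterations with the label. Each iteration with the label gains at least $\hat\gamma$, so the label occurs at most $1+(n+1)CW^r$ times. Hence
\[
\ln|\mathcal K|=O\big(nL^2/m+nL/r+rmL\big).
\]
With $m=\lceil n^{1/3}L^{2/3}\rceil$ and $r=\lceil(n/L)^{1/3}\rceil$, each term is $O(n^{2/3}L^{4/3})$.

\medskip
\noindent\textbf{(iii)} We use the elimination argument of~\cite{ye,hmz}. Let $\phi(s,\alpha,q)=J^*(s)-c(s,\alpha)-q\cdot J^*$. By~\eqref{eq:occ}, $E_k=\sum_sx_k(s)\phi(s,\mu_k(s),q^k_{s,\mu_k(s)})$. If $E_k>0$, some triple $(s,\alpha,q)$ in this sum has $x_k(s)\phi(s,\alpha,q)\ge E_k/n$.

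Suppose that $q^j_{s,\alpha}=q$ at a later iteration $j$. Let $\mu$ use $\alpha$ at $s$ and a minimizing action for $J^*$ elsewhere, and let $P$ have rows $q^j_{t,\mu(t)}$. Then $J^j\le c_\mu+PJ^j$, and $\phi(t,\mu(t),q^j_{t,\mu(t)})\ge0$ for all $t$. By~\eqref{eq:occ} and Lemma~\ref{l:forest},
\[
E_j\ge x_P(s)\phi(s,\alpha,q)\ge R^{-2n}E_k/n .
\]
So after $O(nL)$ further halvings of the error, the vertex $q$ is never again chosen at $(s,\alpha)$. This can happen at most $V$ times. \qed

\begin{corollary}\label{c:howard}
Consider a risk-neutral total reward MDP with $n$ states and $V$ state-action pairs, in which every policy terminates. Suppose that $T(\cdot\mid s,\alpha)\le R\,T(\cdot\mid s,\alpha')$ for all $s,\alpha,\alpha'$. Then Howard's policy iteration reaches an optimal policy within $V\exp(O(\sqrt n\,L^{3/2}))$ steps, for all rewards.
\end{corollary}
\begin{proof}
With one action, the proofs of Proposition~\ref{p:global} and of Theorem~\ref{t:upper}(i),(iii) use only two facts. Each $(\fD J)(s)$ is a maximum of affine functions whose slopes form transient $R$-comparable kernels. Also, $J^k$ is the fixed point of a choice of affine pieces that is exact at $J^{k-1}$. Neither the sign of the constant terms nor their equality across pieces is used. Howard's method has this form, with one piece per action and with $J^0$ the value of the initial policy.
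\end{proof}

\section{Lower Bounds}

Suppose a state moves to one of two successors by a fair coin. A law-invariant coherent risk measure then takes the form
\begin{equation}\label{eq:coin}
\sigma(y,z)=g\max\{y,z\}+(1-g)\min\{y,z\},
\end{equation}
where $y,z$ are the values of the successors. For CVaR and EVaR at any level $\varepsilon\in(1/2,1)$ we have $1/2<g<1$. In that case, a chain with only fair coins and deterministic transitions satisfies Assumption~\ref{a2} with $R=g/(1-g)$. It also satisfies Assumption~\ref{a3}.

\begin{theorem}\label{t:lower}
Let $N\ge2$ be a power of two. In each of the following cases there are a single-action MDP satisfying Assumption~\ref{a1} and a feasible $J^0$ from which CCP needs at least $2^N$ iterations to reach $J^*$, and meets no ties.

\noindent\textbf{(i)} The risk measure satisfies~\eqref{eq:coin} with $1/2<g<1$, all transitions are fair coins or deterministic, and $n=O(N^2\log N/\ln R)$. The implied constant depends only on an upper bound for $R=g/(1-g)$.

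\noindent\textbf{(ii)} The risk measure is CVaR at a level $\varepsilon\in(0,1/2]$, and $n=O(N)$.
\end{theorem}

As in~\cite{friedmann,fearnley}, we build a binary counter whose bits are profitable cycles that the iteration is distracted from closing. Here the distraction comes from the lower bits themselves.

\begin{proof}
\textbf{(i)} \emph{Gates.} We use the same symbol for a state and its value. Let $y+d$ denote a state with cost $d$ that moves to $y$. Let $[y,z]_K$ denote the middle state of a path of $2K-1$ cost-free states joining $y$ to $z$, each of which moves to a neighbor by a fair coin. This gate \emph{points to} $y$ if all its states put weight $g$ on the neighbor nearer to $y$. By the gambler's ruin formula, its value is then
\[
(1-\lambda(K))\,y+\lambda(K)\,z,\qquad \lambda(K)=1/(1+R^K).
\]
If $y>z$ under some kernel, the values along the path are strictly monotone, so the next linearization makes the gate point to $y$. Thus every gate points to whichever input was larger at the previous iterate. Write $[y,z]=[y,z]_1$, and note that $\lambda(1)=1-g$.

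\emph{Parameters.} Let $\omega=g(1-g)^{\log_2N}$ and $\beta=8/((1-g)\omega)$. Let $K_1$ be the least integer with $R^{K_1}\ge2\beta^2$. For $1\le i\le N$ put
\[
d_i=\beta^{-i},\qquad\lambda_i=\lambda(iK_1)\le1-g,\qquad H_i=d_i/\lambda_i=\beta^{-i}(1+R^{iK_1}).
\]
With $H_0=2$, we have $H_i\ge\beta H_{i-1}$. Put $D=H_N+2$.

\emph{The chain.} Let $\mathrm{Tree}(y_1,\dots,y_N)$ be a complete binary tree with leaves $y_i$ and internal nodes $[\text{left}+D,\text{right}]$. For a large integer $K$, define
\begin{align*}
X'&=\big[\mathrm{Tree}([A_1+D,U_1],\dots,[A_N+D,U_N]),\,s^g\big], & X&=X'+1,\\
Y'&=\big[\mathrm{Tree}([B_1+D,B_1],\dots,[B_N+D,B_N]),\,s^g\big], & Y&=Y'+1,\\
\bar A_i&=[A_i,X']_{iK_1}+(d_i+\lambda_i), & \bar B_i&=[B_i,X']_{iK_1}+(d_i+\lambda_i),
\end{align*}
and the \emph{switches}
\[
A_i=[X,\bar B_i]_K,\qquad B_i=[Y,\bar A_i]_K,\qquad U_i=[X,B_i]_K .
\]
Every state has a path to the goal, so Assumption~\ref{a1} holds. All gates other than the switches will always point to their first input, as we verify below. Let $\Delta=X-Y$, and write $\hat y=y-X$ for the offset of a state $y$. Then $\bar A_i-X=(1-\lambda_i)\hat A_i+d_i$, and similarly for $\bar B_i$. The constants in the two trees cancel, so
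\begin{equation}\label{eq:delta}
\Delta=\sum_{i=1}^N\omega_i\big(g\hat A_i+(1-g)\hat U_i-\hat B_i\big)
\end{equation}
for fixed weights $\omega_i\ge\omega$ with $\sum_i\omega_i=g$. A switch next points to its second input if its \emph{margin} is positive, and to its first input if the margin is negative. The margins of $A_i$, $B_i$ and $U_i$ are
\[
m_A=(1-\lambda_i)\hat B_i+d_i,\qquad m_B=(1-\lambda_i)\hat A_i+d_i+\Delta,\qquad m_U=\hat B_i .
\]

\emph{Ideal switches.} First suppose that each switch equals the input to which it points. Each level $i$ will be in one of the four modes of Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{c ccc ccc}
\toprule
Mode & $A_i$ points to & $B_i$ points to & $U_i$ points to & $\hat A_i$ & $\hat B_i$ & $\hat U_i$\\
\midrule
$0$  & $\bar B_i$ & $Y$        & $B_i$ & $d_i-(1-\lambda_i)\Delta$ & $-\Delta$ & $-\Delta$\\
$0'$ & $X$        & $\bar A_i$ & $X$   & $0$   & $d_i$ & $0$\\
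$1'$ & $\bar B_i$ & $\bar A_i$ & $X$   & $H_i$ & $H_i$ & $0$\\
$1$  & $\bar B_i$ & $\bar A_i$ & $B_i$ & $H_i$ & $H_i$ & $H_i$\\
\bottomrule
\end{tabular}
\caption{The modes of a level and the resulting offsets.}\label{tab}
\end{table}

Suppose every level is in mode $0$ or $1$, and let $\ell$ be the lowest level in mode $0$. Equation~\eqref{eq:delta} becomes $\Delta=g\sum\omega_i(d_i+\lambda_i\Delta)$, summed over the levels in mode $0$. Since $\lambda_i\le1-g$,
\[
g\omega d_\ell\le\Delta\le g\,d_\ell .
\]
In mode $1$ all three margins are at least $H_i$, so the mode is kept. In mode $0$ we have $m_B\ge d_i$, $m_U=-\Delta$ and $m_A=d_i-(1-\lambda_i)\Delta$. For $i=\ell$, $m_A\ge(1-g)d_\ell$, so the level enters mode $1'$. For $i>\ell$ we have $(1-\lambda_i)\Delta\ge g^2\omega\beta d_i\ge2d_i$. So $m_A\le-d_i$, and the level enters mode $0'$.

In this new configuration, \eqref{eq:delta} gives $-\Delta=(1-g)\omega_\ell H_\ell+\sum\omega_id_i$, summed over the levels in mode $0'$. Hence
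\[
8H_{\ell-1}\le-\Delta\le H_\ell/4+1\le H_\ell/2 .
\]
At every level, $m_A\ge d_i$ and $m_U\ge d_i$. In mode $0'$ we have $m_B=d_i+\Delta\le-1$, so the level returns to mode $0$. In modes $1'$ and $1$ we have $m_B=H_i+\Delta$. This is at least $H_i/2$ for $i\ge\ell$, so these levels are next in mode $1$. It is at most $-H_i$ for $i<\ell$, so these levels are reset to mode $0$. Two iterations have therefore added one to the binary number formed by the modes.

In all these configurations, the offsets in Table~\ref{tab} lie in $[-1/2,H_N]$. So $A_i$ and $B_i$ exceed $X'$ by at least $1/2$. Sibling subtrees accumulate equal constants, so at each leaf and tree gate the first input exceeds the second by at least $1$. Each root has value at least $gD\ge1$, while the goal has value $0$. Thus all these gates keep pointing to their first input. Every comparison made above holds with a gap of at least $\eta=(1-g)\omega d_N$.

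\emph{Actual switches.} An actual switch puts weight $\lambda(K)$ on its other input. All margins are at most $2H_N$ in absolute value, so the ideal values satisfy the actual linear equations up to $2\lambda(K)H_N$. Count each gate as one step. From any gate or cost state, the goal is reached within $O(\log N)$ steps with probability at least $(1-g)\lambda_N$. Hence the actual and ideal values differ by $O(\lambda(K)H_N\log N/\lambda_N)$. The numbers $H_N$, $1/\lambda_N$ and $1/\eta$ are all $N^{O(N)}$. So some $K=O(N\log N/\ln R)$ makes the difference smaller than $\eta/2$, and every comparison keeps its sign.

The chain has $O(NK+N^2K_1)=O(N^2\log N/\ln R)$ states. Let $J^0$ be the value of the kernel with all levels in mode $0$. It is feasible, because $J^0=c+PJ^0\le\fD J^0$. From $J^0$, the counter runs for $2(2^N-1)\ge2^N$ iterations. Until it ends, some switch points to its strictly smaller input, so $J^k\ne J^*$.

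\medskip
\textbf{(ii)} Use the same construction with the parameters for $g=2/3$, but realize each gate by a single state. For $\varepsilon\le1/2$, CVaR of a fair coin is the maximum, so a fair coin is an ideal switch. Every other gate must give its first input a weight $p\in\{g,1-\lambda_i\}$. Replace it by a state that moves to its first input with probability $\varepsilon p$ and to its second input otherwise. CVaR gives the first input weight at most $p$, with equality when that input is larger. So all kernels are transient, the ideal analysis applies exactly, and $n=O(N)$.
\end{proof}

For fixed $g$, Theorem~\ref{t:lower}(i) gives $\exp(\Omega(\sqrt{n/\log n}))$ iterations. By the proof of Theorem~\ref{t:upper}(iii), some single halving of the error takes that long, up to a polynomial factor. So the exponent $1/2$ in Theorem~\ref{t:upper}(i) is optimal for every fixed $R>1$. Viewing each coin as a state with two actions shows the same for Corollary~\ref{c:howard}. Taking $\ln R=(\log n)^3/n$ still gives a superpolynomial lower bound, so the polynomial range after Proposition~\ref{p:global} is sharp up to logarithmic factors. Theorem~\ref{t:lower}(ii) shows that Assumption~\ref{a2} cannot be dropped.

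\section{Conclusions}

We bounded the number of CCP iterations for risk-averse SSP problems independently of costs and horizon. With likelihood ratios bounded by a constant, the worst case for policy evaluation is $\exp(n^{1/2+o(1)})$. For planning under Assumption~\ref{a3}, our bounds do not match: the exponent lies between $1/2$ and $2/3$. We have also not obtained a subexponential bound for planning under Assumption~\ref{a2} alone, where different actions may have different supports. Lemma~\ref{l:gap} remains available in that setting, but Lemma~\ref{l:cover} does not apply. Both questions remain open.

\section*{Appendix}

We check the noise assumptions for CVaR and EVaR. Fix $(s,\alpha)$ and a level $\varepsilon\in(0,1)$, and write $T=T(\cdot\mid s,\alpha)$. Say that the MDP \emph{slips with probability $p$} if all actions at a state have the same successors, each with probability at least $p\in(0,1)$.

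The envelope of CVaR consists of the distributions $q\le T/\varepsilon$. Each vertex is obtained by filling the successors in some order, so with $d$ successors there are at most $d!$ vertices. For the mixture $(1-\nu)\mathbb E+\nu\,\mathrm{CVaR}_\varepsilon$ with $0\le\nu<1$, every member of the envelope lies between $(1-\nu)T$ and $(1-\nu+\nu/\varepsilon)T$. So Assumption~\ref{a2} holds on every MDP, with $R=1+\nu/((1-\nu)\varepsilon)$. If the MDP slips with probability $p$, then $d\le1/p$, and Assumption~\ref{a3} holds with $b$ depending only on $p$, $\nu$ and $|Act|$.

The envelope of EVaR is $\{q:\KL(q\|T)\le\ln(1/\varepsilon)\}$, and it contains the envelope of CVaR~\cite{evar}. Suppose that the MDP slips with probability $p>1-\varepsilon$. If $q(t)\le p$ at a successor $t$, then $\KL(q\|T)$ is at least the divergence between Bernoulli laws with parameters $q(t)$ and $p$. As $q(t)\to0$, this tends to $\ln(1/(1-p))>\ln(1/\varepsilon)$. Hence $q(t)$ is bounded below on the envelope in terms of $p$ and $\varepsilon$. This gives Assumption~\ref{a3}(a) for both measures, and the vertex count gives (b) for CVaR.

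It remains to prove~\eqref{eq:curved} for EVaR. We may assume that $v$ is not constant on $N(s)$. As $\zeta\to\infty$, the distribution proportional to $Te^{\zeta v}$ leaves the envelope, because one of its entries tends to zero. So for some $\zeta>0$ this distribution, say $q_v$, has $\KL(q_v\|T)=\ln(1/\varepsilon)$. For $q$ in the envelope,
\[
0\ge\KL(q\|T)-\KL(q_v\|T)=\KL(q\|q_v)-\zeta\,(q_v-q)\cdot v .
\]
Thus $q_v$ is the unique maximizer, and Pinsker's inequality gives $\sigma_{s,\alpha}(v)-q\cdot v\ge2\|q-q_v\|_\infty^2/\zeta$. Both $q_v$ and $T$ are at least $1/b$ on $N(s)$, so $\zeta\osc(v)=\osc(\ln(q_v/T))\le2\ln b\le2b$. This proves~\eqref{eq:curved}.

\end{document}
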